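# Periodic Trading without Periodic Targets: Resonance in Multi-Asset Major-Minor Liquidation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wu, Xu and Zhang (2024) explain periodic trading by a one-asset mean-field game in which a major trader tracks a periodic target and minor traders damp the resulting price cycle. We study how far their conclusions extend to $d$ assets that are linked only through the covariance matrix in the risk penalties. We consider three properties: existence of an open-loop equilibrium, existence of a periodic component for every periodic target, and damping of sinusoidal price cycles in a cost-weighted norm. For $d\ge4$, each holds for all costs and covariances if and only if the ratio of major to minor permanent impact is the same in every asset. If two ratios differ, however slightly, we construct strongly correlated markets in which a *constant-rate* target produces, on every long horizon, a unique equilibrium containing an undamped sinusoid of prescribed frequency. On an open set of parameters the oscillation grows exponentially. This resonance is impossible with one or two assets. With three assets it is impossible when the ratios lie within a factor of two, and possible when one ratio is sufficiently larger than the others.

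**Keywords:** Periodic trading; Portfolio liquidation; Major-minor mean-field game; Resonance; Non-existence of equilibrium.

## 1 Introduction

**Motivation.** Intraday trading volumes contain persistent cycles. Chen, Wu, Xu and Zhang (2024), henceforth CWXZ, trace them to the periodic execution schedules of institutions. For a game with one asset, they establish three conclusions:

- a unique equilibrium exists under a weak interaction condition (their Theorems 1 and 2);
- it splits into a trend and a unique component with the period of the target (their Theorem 4);
- for a cosine target, interaction reduces the amplitude of the price cycle (their Proposition 5).

In this account, the schedule supplies the cycle and the market damps it.

Their model gives the major trader and the minor traders different permanent impact coefficients, $\lambda_0$ and $\lambda$. With one asset, the ratio $\lambda_0/\lambda$ can be scaled out of the equilibrium equations. A portfolio has one ratio for each asset, and only one of them can be scaled out. We show that the remaining ratios can overturn all three conclusions, and can make the market generate a cycle of its own.

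**This work and its contributions.** We take $d$ assets, each as in CWXZ, with constant coefficients and no cross-impact. Both types of trader measure risk with the same covariance matrix. Let $\ell_i=\lambda_{0,i}/\lambda_i$, and let $\kappa=\max_i\ell_i/\min_i\ell_i$. Call the game *resonant* if its unforced equilibrium equations have a nonzero periodic solution. The table shows when each property holds for all temporary impacts, risk penalties and covariances.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| An equilibrium always exists | if $\kappa=1$; otherwise open | iff $\kappa=1$ | iff $\kappa=1$ |
| There is no resonance | always | if $\kappa\le2$; fails for some ratios | iff $\kappa=1$ |

The main result, Theorem 3, shows that resonance appears in the actual finite-horizon equilibrium. The target has a constant rate, the minor traders start with no inventory, and the equilibrium is unique among all adapted strategies. Nevertheless, trading rates and expected prices oscillate throughout the interior of the horizon. Theorem 4 shows that a periodic target can then have no periodic component, and that price amplification is unbounded near such parameters.

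The examples have strongly correlated assets and a major trader with a small temporary impact and a large tracking penalty. They are not calibrated to data. A nearly singular correlation matrix is necessary when $\kappa$ is close to one (Remark 1).

**Related literature.** Two bodies of work are relevant.

*Equilibria of liquidation games.* The model of CWXZ builds on Huang, Jaimungal and Nourian (2019), and its existence proof on Fu et al. (2021). Schied and Zhang (2017) solve a one-asset game with a common impact coefficient without a smallness assumption. We couple assets through their covariance as Lehalle and Mouzouni (2019) do. They have no major trader, and they prove uniqueness by a monotonicity argument. Our Proposition 2 is a weighted version of that standard argument and serves as a baseline. Cordoni and Lillo (2020) and Fiechtner and Blanchet (2026) construct equilibria of multi-asset games with transient impact. In these three multi-asset models, all traders act through the same impact matrix, which corresponds to $\kappa=1$.

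*Oscillating equilibria.* In Cont, Micheli and Neuman (2022), as in CWXZ, the period is part of the data. Schied and Zhang (2019) and Cordoni and Lillo (2020) find equilibria that alternate between buying and selling, but these rely on transient impact and a discrete trading grid. Cirant (2019) obtains oscillating solutions of non-monotone mean-field games as branches bifurcating from a stationary equilibrium. The idea that non-reciprocal coupling can produce cycles is familiar in physics (Fruchart et al., 2021). To our knowledge, self-generated cycles in the unique equilibrium of an Almgren–Chriss game with constant coefficients, and the thresholds in the table, are new. The proofs use two classical tools: the splitting method of turnpike theory (Wilde and Kokotović, 1972) and slow-fast decoupling (Kokotović, Khalil and O'Reilly, 1986).

**Organization and notations.** Section 2 defines the game, Section 3 treats existence, and Section 4 treats periodicity. Section 5 gives the examples, and Section 6 contains the proofs. A prime denotes a time derivative, and $^*$ the conjugate transpose. Constants $C$ do not depend on $t$ or $T$.

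## 2 The Multi-Asset Game and Periodic Targets

### 2.1 The Major-Minor Game

The permanent impacts $\Lambda_0=\operatorname{diag}(\lambda_{0,i})$ and $\Lambda=\operatorname{diag}(\lambda_i)$ are positive diagonal $d\times d$ matrices. Put $L=\Lambda^{-1}\Lambda_0=\operatorname{diag}(\ell_i)$. The *costs* are
$$\theta=(A_0,A,\Sigma,\phi_0,\phi),$$
where the temporary impacts $A_0,A$ are positive diagonal, the covariance $\Sigma$ is positive definite, and $\phi_0,\phi>0$. The costs form an open convex set $\Theta$.

The major trader observes a $d$-dimensional Brownian motion $W^0$, with augmented filtration $(\mathcal F_t)$. The representative minor trader also observes an independent Brownian motion. Their inventories $Q$ and $q$ start from deterministic vectors $Q_0$ and $q_0$. The rates $v^{\rm Mj}=Q'$ and $v^{\rm Mn}=q'$ are admissible if they are square integrable, progressively measurable for the trader's information, and give $Q_T=q_T=0$. With $\mu$ the average minor rate, prices follow
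$$dS_t=(\Lambda_0v^{\rm Mj}_t+\Lambda\mu_t)\,dt+\Sigma^{1/2}dW^0_t .$$
For a deterministic square-integrable target $R$, the objectives are
$$J^{\rm Mj}=\mathbb E\int_0^T\Big[-(Q-R)\cdot\Lambda\mu+v^{\rm Mj}\cdot A_0v^{\rm Mj}+\phi_0(Q-R)\cdot\Sigma(Q-R)\Big]dt,$$
$$J^{\rm Mn}=\mathbb E\int_0^T\Big[-q\cdot(\Lambda_0v^{\rm Mj}+\Lambda\mu)+v^{\rm Mn}\cdot Av^{\rm Mn}+\phi\,q\cdot\Sigma q\Big]dt .$$

**Definition 1.** An admissible pair is an *open-loop Nash equilibrium* if, with $\mu_t=\mathbb E[v_t^{\rm Mn}\mid\mathcal F_t]$, the rate $v^{\rm Mj}$ minimizes $J^{\rm Mj}$ given $\mu$, and $v^{\rm Mn}$ minimizes $J^{\rm Mn}$ given $(v^{\rm Mj},\mu)$.

For $d=1$ this is the game of CWXZ with identical minor inventories, which is the setting of their periodicity results.

### 2.2 Periodic Targets

A *periodic target* is $R_t=(T-t)r+\tilde R_t$, with $r\in\mathbb R^d$ and $Q_0=Tr$. Here $\tilde R$ is bounded and $\tau$-periodic, $\tilde R_0=0$, and $T$ is a multiple of $\tau$. We use two special cases.

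- The *constant-rate target* has $\tilde R=0$, and $T$ is arbitrary.
- The *cosine target* has $\tilde R_t=u\sin\omega t$, with $u\in\mathbb R^d$ and $\tau=2\pi/\omega$.

## 3 The Open-Loop Nash Equilibrium

### 3.1 Reduction to a Boundary Value Problem

**Proposition 1.** Every equilibrium is deterministic. The equilibria are exactly the solutions $Y=(Q,q)$ of
$$\begin{aligned}\phi_0\Sigma Q-A_0Q''-\tfrac12\Lambda q'&=\phi_0\Sigma R,\\ \phi\Sigma q-Aq''-\tfrac12\Lambda_0Q'-\tfrac12\Lambda q'&=0,\end{aligned}\tag{3.1}$$
with $Y_0=(Q_0,q_0)$ and $Y_T=0$.

Section 6.1 gives the proof. Write the homogeneous system ($R=0$) as $X'=\mathbf KX$, where $X=(Y,Y')$. The eigenvalues of $\mathbf K$ are the roots of $\det M(s)$, where
$$M(s)=\begin{pmatrix}\phi_0\Sigma-s^2A_0&-\frac s2\Lambda\\-\frac s2\Lambda_0&\phi\Sigma-s^2A-\frac s2\Lambda\end{pmatrix}.$$
Zero is never a root. Hence the game is resonant exactly when $\det M(i\omega)=0$ for some $\omega>0$.

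### 3.2 Existence and Non-Existence

**Proposition 2.** Suppose that
$$\text{the matrix }\big((\sqrt{\ell_i}+\sqrt{\ell_j})\,\Sigma_{ij}\big)_{i,j}\text{ is positive semidefinite.}\tag{3.2}$$
Then the game is not resonant, and it has a unique equilibrium for every horizon, target and initial inventories.

**Remark 1.** Condition (3.2) holds if $\kappa=1$ or if $\Sigma$ is diagonal. Let $\rho$ be the correlation matrix. The matrix in (3.2) is congruent to $\big(\rho_{ij}\cosh(\frac14\log\frac{\ell_i}{\ell_j})\big)$. So (3.2) also holds when the least eigenvalue of $\rho$ is at least $(d-1)\big(\cosh(\frac14\log\kappa)-1\big)$.

**Theorem 1.** Fix $d\ge3$, the impacts $\Lambda_0,\Lambda$, and a horizon $T$. An equilibrium exists for all costs, targets and initial inventories if and only if $\kappa=1$. If $\kappa>1$, there are costs and a constant-rate target for which the game with $q_0=0$ has no equilibrium.

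These results are proved in Sections 6.2 and 6.3.

## 4 Periodic Phenomena in the Multi-Asset Game

### 4.1 When the Periodic-Trend Decomposition Survives

For the constant-rate target, (3.1) has the particular solution
$$\bar Y_t=\big((T-t)r,\ \bar q\big),\qquad \bar q=-\tfrac12(\phi\Sigma)^{-1}\Lambda_0r .$$
A *periodic component* $Y^{\rm per}$ is a $\tau$-periodic solution of (3.1) with $R$ replaced by $\tilde R$.

**Theorem 2.** Fix $\Lambda_0,\Lambda$. Assume that $d\le2$, or that $d=3$ and $\kappa\le2$, or that $\kappa=1$.

1. No $\theta\in\Theta$ is resonant, and every periodic target has a unique periodic component.
2. For every $\theta$ outside a closed Lebesgue-null subset of $\Theta$, there are $T_0,\nu>0$ such that a unique equilibrium exists for all $T\ge T_0$. For a periodic target it satisfies
$$|Y_t-\bar Y_t-Y_t^{\rm per}|\le C\big(e^{-\nu t}+e^{-\nu(T-t)}\big),\tag{4.1}$$
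where $C$ may depend on the parameters and on $r,\tilde R,q_0$.

Section 6.4 gives the proof. Under (4.1), any cycle that persists away from the endpoints comes from the target.

**Remark 2.** In proving their Theorem 4, CWXZ deduce that $I-e^{\tau\mathbf K}$ is invertible from the invertibility of $\mathbf K$. One must also exclude the nonzero eigenvalues $2\pi ik/\tau$, $k\in\mathbb Z$. Theorem 2 does this for their model. The results below show that such eigenvalues occur with three or more assets.

### 4.2 Self-Generated Periodicity

Let $\kappa_*<\infty$ be the absolute constant defined after Proposition 3.

**Assumption 1.** Either $d\ge4$ and $\kappa>1$, or $d=3$ and one ratio $\ell_i$ is at least $\kappa_*$ times each of the other two.

**Theorem 3.** Let $\Lambda_0,\Lambda$ satisfy Assumption 1, and let $\omega>0$. There is $\alpha_0>0$ such that for every $\alpha\in[0,\alpha_0)$ one can find

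- costs $\theta\in\Theta$ and constants $T_0,\nu,C>0$,
- a nonzero real-linear map $c:\mathbb R^d\to\mathbb C$, and
- vectors $x,y\in\mathbb C^d$ with $x$, $y$ and $\Lambda_0x+\Lambda y$ all nonzero,

with the following property. For every $T\ge T_0$ and $r\in\mathbb R^d$, the game with the constant-rate target and $q_0=0$ has a unique equilibrium, and
$$Y_t=\bar Y_t+e^{\alpha t}\operatorname{Re}\big[c(r)e^{i\omega t}(x,y)\big]+\mathcal R_t,\tag{4.2}$$
$$|\mathcal R_t|+|\mathcal R'_t|\le C|r|\,e^{\alpha t}\big(e^{-\nu t}+e^{-\nu(T-t)}\big).$$
For $\alpha=0$ the game is resonant. For $\alpha>0$, the same conclusion holds on an open neighborhood of $(\Lambda_0,\Lambda,\theta)$, with $\alpha>0$, $\omega>0$ and the other quantities depending on the parameters.

Section 6.6 gives the proof. Since $\mathbb E[S_t-S_0]=\Lambda_0(Q_t-Q_0)+\Lambda q_t$, the oscillation appears in expected prices as well as in both trading rates. It is present for every $r$ outside the proper subspace $\ker c$, and hence for some order in a single asset. The undamped case $\alpha=0$ is obtained by tuning one parameter.

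### 4.3 Damping and Amplification of Prices

Consider a cosine target, and put $D_0=\phi_0\Sigma+\omega^2A_0$ and $D=\phi\Sigma+\omega^2A$. In a non-resonant game, the periodic component is $\operatorname{Im}[(x,y)e^{i\omega t}]$, where
$$M(i\omega)(x,y)=(\phi_0\Sigma u,\,0).\tag{4.3}$$
The price cycle of asset $i$ has amplitude $|\sigma_i|$, where $\sigma=\Lambda_0x+\Lambda y$. In the no-interaction benchmark of CWXZ, the corresponding vector is $\sigma^0=\Lambda_0D_0^{-1}\phi_0\Sigma u$. Write $\|\sigma\|^2=\sigma^*D^{-1}\sigma$.

**Theorem 4.**

1. If $\kappa=1$, then $\|\sigma\|\le\|\sigma^0\|$ for all costs and all cosine targets.
2. Under Assumption 1, for each $\omega>0$ there are costs $\theta_*$ and a cosine target of frequency $\omega$ with no periodic component. There are also non-resonant costs $\theta_m\to\theta_*$, each satisfying (4.1) for large $T$, along which $\|\sigma\|\to\infty$ for this target while $\|\sigma^0\|$ stays bounded.

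For $d=1$, part 1 is Proposition 5 of CWXZ. Section 6.7 gives the proof.

## 5 Explicit Examples

We use three invertible changes of variables in (3.1). None of them changes $\kappa$.

- **(N1)** Changing the unit of each asset replaces every coefficient matrix $N$ by $UNU$, with $U$ positive diagonal. We may therefore take $\Lambda=2I$ and $\Lambda_0=2L$, and we do so from now on.
- **(N2)** Multiplying $Q$ and $R$ by $c>0$ divides $L$, $A_0$ and $\phi_0$ by $c$.
- **(N3)** Replacing $Y_t$ by $Y_{ct}$ divides $A_0$, $A$ and $T$ by $c$. It multiplies $\phi_0$, $\phi$ and the eigenvalues of $\mathbf K$ by $c$.

The homogeneous system becomes
$$A_0Q''=\phi_0\Sigma Q-q',\qquad Aq''=\phi\Sigma q-LQ'-q'.\tag{5.1}$$

### 5.1 A Limiting Market

Setting $A_0=0$ in (5.1) and eliminating $Q$ gives
$$\tilde Bq''+q'-\phi\Sigma q=0,\qquad \tilde B=A+L(\phi_0\Sigma)^{-1}.\tag{5.2}$$
Let $b,n\in\mathbb R^d$ be nonzero and orthogonal, and put $\hat n=n/|n|$. For $\varepsilon>0$ choose
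$$\Sigma=bb^\top+\varepsilon(I-\hat n\hat n^\top)+\varepsilon^2\hat n\hat n^\top,\qquad\phi=1,\qquad\phi_0=\varepsilon^{-2}|n|^{-2}.\tag{5.3}$$
Then $(\phi_0\Sigma)^{-1}=nn^\top+O(\varepsilon)$. As $\varepsilon\to0$, the coefficients of (5.2) converge to those of
$$Bq''+q'-bb^\top q=0,\qquad B=A+Lnn^\top.\tag{5.4}$$

In this market, returns have a single factor $b$, and the major trader leaves her target only along the hedged spread $n$. Trading that spread moves prices in the direction $Ln$. When $Ln$ is not parallel to $n$, the minor traders face a non-symmetric effective cost $B$.

The matrix $B$ is similar to the positive definite matrix $A+L^{1/2}nn^\top L^{1/2}$, so its eigenvalues are positive. The same argument applies to $\tilde B$. Define
$$f(s)=b^\top(I+sB)^{-1}b,\qquad\chi(s)=\det(I+sB)\,\big(s-f(s)\big).$$
The matrix determinant lemma gives
$$\det(s^2B+sI-bb^\top)=s^{d-1}\chi(s).$$
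The polynomial $\chi$ has degree $d+1$, leading coefficient $\det B>0$, and $\chi(0)=-|b|^2<0$. With $G=(I+sA)^{-1}$, the Sherman–Morrison formula gives
$$f(s)=b^\top Gb-\frac{s\,(b^\top GLn)(n^\top Gb)}{1+s\,n^\top GLn}.\tag{5.5}$$

### 5.2 Two Families

In both examples $k>0$ is a tuning parameter and $\eta>0$ is small. The limits as $\eta\to0$ are locally uniform in $k$ and in $s\in\mathbb C\setminus\{0,-1,-2\}$.

**Example 1 (four assets, $\ell_1\ne\ell_2$).** Take
$$A=\operatorname{diag}(1,1,\eta^{-1},\tfrac12),\qquad n=\eta^{-1}(1,1,-1,0),$$
$$b=\Big(\beta\sqrt{\ell_1},\ \beta\sqrt{\ell_2},\ \beta(\sqrt{\ell_1}+\sqrt{\ell_2}),\ \sqrt{k/2}\Big).$$
Since $\ell_1\neq\ell_2$, we can choose $\beta>0$ so that
$$\beta^2\Big[\ell_1+\ell_2-\frac{(\ell_1^{3/2}+\ell_2^{3/2})(\sqrt{\ell_1}+\sqrt{\ell_2})}{\ell_1+\ell_2}\Big]=-\beta^2\frac{\sqrt{\ell_1\ell_2}\,(\sqrt{\ell_1}-\sqrt{\ell_2})^2}{\ell_1+\ell_2}=-4.\tag{5.6}$$
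We have $G\to\operatorname{diag}\big(\frac1{1+s},\frac1{1+s},0,\frac2{2+s}\big)$. So (5.5) gives $f(s)\to-\frac4{1+s}+\frac k{2+s}$, and
$$s-f(s)\to\frac{p_k(s)}{(1+s)(2+s)},\qquad p_k(s)=s^3+3s^2+(6-k)s+8-k .$$
At $k=5$ we have $p_k=(s+3)(s^2+1)$. The root $i$ moves with velocity $ds/dk=(1-2i)/10$, so it crosses the imaginary axis.

**Example 2 (three assets, $\ell_1=1$ and $0<\ell_2,\ell_3\le\eta^7$).** Take
$$A=\operatorname{diag}(1,1,\tfrac12),\qquad b=\eta(1,1,1),\qquad n=(\eta,\ k\eta^{-3},\ -k\eta^{-3}-\eta).$$
Uniformly in $\ell_2$ and $\ell_3$, we have $b^\top Gb=O(\eta^2)$, $n^\top GLn=O(\eta)$, and
$$b^\top GLn=\frac{\eta^2}{1+s}+O(\eta^5),\qquad n^\top Gb=-\frac{k\eta^{-2}s}{(1+s)(2+s)}+O(\eta^2).$$
Hence
$$s-f(s)\to\frac{s\,p_k(s)}{(1+s)^2(2+s)},\qquad p_k(s)=(1+s)^2(2+s)-ks .$$
At $k=9/2$ we have $p_k=(s+4)(s^2+\frac12)$. The root $s=i/\sqrt2$ moves with velocity $1/(2s+8)$, which has positive real part.

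**Proposition 3.** In each example there are $\eta>0$ and an interval $[k_-,k_+]$ on which $\chi$ has only simple roots. They consist of one positive root, $d-2$ negative roots, and a pair $s(k),\overline{s(k)}$. The function $s(k)$ is continuous, $\operatorname{Im}s(k)>0$, and
$$\operatorname{Re}s(k_-)<0<\operatorname{Re}s(k_+).$$
In Example 2, one value of $\eta$ works for all $\ell_2,\ell_3\in(0,\eta^7]$.

Section 6.5 gives the proof. We set $\kappa_*=\eta^{-7}$ for the value of $\eta$ in Example 2.

## 6 Proofs

We repeatedly use the following consequence of the Riesz integral formula. The spectral projection onto a group of eigenvalues that is separated from the rest of the spectrum depends analytically on the matrix.

Let $\Pi(Y,Y')=Y$. A *regular splitting* is a decomposition $\mathbb R^{4d}=E_-\oplus E_+$ into $\mathbf K$-invariant subspaces, each of which $\Pi$ maps isomorphically onto $\mathbb R^{2d}$.

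### 6.1 Proof of Proposition 1

Each objective is strictly convex in the trader's own rate. A solution of the boundary value problem satisfies both first-order conditions against all admissible perturbations, by pathwise integration by parts. It is therefore an equilibrium.

Conversely, take an equilibrium. The private noise is independent of $W^0$, so $\mu_t=\mathbb E[v_t^{\rm Mn}\mid\mathcal F_T]$. Thus $\mu$ is an admissible minor rate, with inventory $\mathbb E[q_t\mid\mathcal F_T]$. Using this rate leaves the linear term of $J^{\rm Mn}$ unchanged. By Jensen's inequality it does not increase the quadratic terms. Strict convexity gives $v^{\rm Mn}=\mu$, so $Y$ is adapted to $(\mathcal F_t)$.

Martingale representation, applied to $Y'_t$, and the stochastic Fubini theorem give
$$Y_t=\mathbb EY_t+\int_0^TZ(t,u)\,dW^0_u .$$
Here $Z(\cdot,u)$ has a square-integrable derivative and vanishes for $t\le u$. Since $Y_T=0$, also $Z(T,u)=0$ for almost every $u$, almost surely.

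Let $\mathfrak a(Y,g)$ be the weak form of the left side of (3.1), tested against a smooth function $g$ with compact support in $(t_0,T)$. For square-integrable $\mathcal F_{t_0}$-measurable $\xi$, the two components of $\xi g$ are admissible perturbations of the two inventories. If $\mathbb E\xi=0$, the deterministic target drops out of the first-order conditions, and $\mathbb E[\xi\,\mathfrak a(Y,g)]=0$. Itô's isometry then gives $\mathfrak a(Z(\cdot,u),g)=0$, column by column, for almost every $u<t_0$, almost surely.

Let $t_0$ range over the rationals and $g$ over countable dense families. Almost surely, for almost every $u$, each column of $Z(\cdot,u)$ solves (5.1) on $(u,T)$ and vanishes at both ends.

Let $\Delta(h)$ be the determinant of the map $Y_0'\mapsto Y_h$ on solutions of (5.1) with $Y_0=0$. It is entire in $h$, and $\Delta(h)\sim h^{2d}$ as $h\to0$, so its zeros are isolated. Hence $\Delta(T-u)\ne0$ for almost every $u$, and $Z=0$. Thus $Y$ is deterministic. The first-order conditions for deterministic perturbations now give (3.1). ∎

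### 6.2 Proof of Proposition 2

For a real solution of (5.1), put
$$\mathcal E=Q\cdot L^{1/2}A_0Q'+q\cdot L^{-1/2}Aq'+Q\cdot L^{1/2}q+\tfrac12\,q\cdot L^{-1/2}q .$$
Differentiating and using (5.1) gives
$$\mathcal E'=Q'\cdot L^{1/2}A_0Q'+q'\cdot L^{-1/2}Aq'+\phi_0\,Q\cdot L^{1/2}\Sigma Q+\phi\,q\cdot L^{-1/2}\Sigma q .$$
The last two terms are nonnegative by (3.2), applied to $Q$ and to $L^{-1/2}q$. If $\mathcal E$ has the same value at both ends of an interval, possibly an infinite one, then $Y'=0$ on it. Equation (5.1) then forces $Y=0$.

We apply this three times.

- A solution with $Y_0=Y_T=0$ vanishes. So the linear boundary value problem has exactly one solution.
- A periodic solution vanishes. So the game is not resonant.
- A solution with $Y_0=0$ that decays at $+\infty$ or at $-\infty$ vanishes. So $\Pi$ is injective on the stable and unstable subspaces of $\mathbf K$.

The first two statements prove the proposition. The dimensions in the third add up to $4d$, so we also obtain
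$$\text{under (3.2), the stable and unstable subspaces form a regular splitting.}\tag{6.1}$$
∎

### 6.3 Proof of Theorem 1

We first justify the passage from (5.2) back to the game. Put
$$H=\phi_0\Sigma+A^{-1}L,\qquad p=\tilde B^{-1}(Aq'+LQ).$$
The matrix $H$ is symmetric and positive definite.

**Lemma 1.** Let $A_0=\delta^2I$, and use the coordinates $\xi=(q,p)$ and $\zeta=(Q,\delta Q')$. For small $\delta>0$, the state space is a direct sum of invariant subspaces $V^-,V^0,V^+$ with the following properties as $\delta\to0$.

1. $V^\pm$ converges to $\{\xi=0,\ \zeta=(Q,\pm H^{1/2}Q)\}$. On it, $\delta Q'=(\pm H^{1/2}+o(1))Q$.
2. $V^0$ is the graph of a convergent linear map $\xi\mapsto\zeta$. The matrix governing $\xi$ on $V^0$ converges to the first-order matrix of (5.2) in the coordinates $(q,q')$.

The convergence is uniform when the other costs range over a compact set.

*Proof.* With $w=\delta Q'$, system (5.1) reads
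$$q'=A^{-1}(\tilde Bp-LQ),\qquad \tilde Bp'=\phi\Sigma q-q',\qquad\delta Q'=w,\qquad\delta w'=HQ-A^{-1}\tilde Bp .$$
This has the form
$$\xi'=K_{11}\xi+K_{12}\zeta,\qquad\delta\zeta'=K_{21}\xi+K_{22}\zeta,\qquad K_{22}=\begin{pmatrix}0&I\\H&0\end{pmatrix},$$
with blocks independent of $\delta$. The system matrix multiplied by $\delta$ converges to $\left(\begin{smallmatrix}0&0\\K_{21}&K_{22}\end{smallmatrix}\right)$.

The spectrum of this limit consists of $0$ and the eigenvalues of $\pm H^{1/2}$. The corresponding spectral subspaces are the graph of $-K_{22}^{-1}K_{21}$ and the two spaces in part 1. Continuity of spectral projections gives $V^\pm$ and $V^0=\{\zeta=\Gamma_\delta\xi\}$, with $\Gamma_\delta\to-K_{22}^{-1}K_{21}$.

On $V^0$ we have $\xi'=(K_{11}+K_{12}\Gamma_\delta)\xi$. In the limit, $HQ=A^{-1}\tilde Bp$. This says that $\phi_0\Sigma Q=q'$, and hence $p=q'$. The equation for $p$ is then (5.2). ∎

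If $\kappa=1$, Theorem 1 follows from Proposition 2. Suppose that $\kappa>1$, and label the assets so that $\ell_1\ne\ell_2$. We may assume $d=3$, because further assets decouple when they are uncorrelated with the first three.

*Step 1: a singular limiting problem.* Take the first three coordinates of Example 1. The Sherman–Morrison formula and (5.6) give $b^\top B^{-1}b\to-4$ as $\eta\to0$. Fix $\eta$ so that this number is negative, and rescale $b$ so that it equals $-1$. Then $P=-B^{-1}bb^\top$ is a rank-one projection with kernel $b^\perp$.

The equation $Bq''=bb^\top q$ is $q''=-Pq$. Its solutions satisfy
$$q_h=(I-P+P\cos h)\,q_0+\big(h(I-P)+P\sin h\big)q_0' .$$
The boundary map $\mathcal D(h):(q_0,q_0')\mapsto(q_0,q_h)$ has determinant $h^2\sin h$. On $[3,4]$ this vanishes only at $\pi$, where it changes sign. The range of $\mathcal D(\pi)$ is the orthogonal complement of $(b,b)$.

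*Step 2: approximation by games.* Replace $(A,b,n)$ by $(A/\vartheta,b/\sqrt\vartheta,n/\sqrt\vartheta)$. In terms of the original $B$ and $b$, equation (5.4) becomes
$$Bq''+\vartheta q'-bb^\top q=0 .$$
Apply (5.3) to the rescaled vectors, and set $A_0=\delta^2I$.

By Lemma 1, a solution of (5.1) on $[0,h]$ is determined by three vectors: the $\xi$-coordinate of its $V^0$ part at time $0$, the $Q$-coordinate of its $V^-$ part at time $0$, and the $Q$-coordinate of its $V^+$ part at time $h$. The parts in $V^\pm$ decay by a factor $o(1)$ across the interval. So the conditions $Q_0=Q_h=0$ determine the last two vectors as linear functions of the first, bounded as $\delta\to0$. Their contribution to $q$ is $o(1)$.

The resulting map from the first vector to $(q_0,q_h)$ therefore converges to the boundary map of (5.2), uniformly for $h\in[3,4]$. Choose $\vartheta$, then $\varepsilon$, then $\delta$ small. This produces a sequence of games whose maps $\mathcal D_m$ converge to $\mathcal D$ uniformly on $[3,4]$.

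*Step 3: non-existence.* For large $m$, $\det\mathcal D_m$ vanishes at some $h_m$, and $h_m\to\pi$. Choose unit vectors orthogonal to the range of $\mathcal D_m(h_m)$. Along a subsequence they converge to a unit multiple of $(b,b)$. Hence, for some $m$, the vector $(b,b)$ is not in the range of $\mathcal D_m(h_m)$.

In that game, choose $r$ so that $\bar q=-b$. Suppose $Y$ were an equilibrium on $[0,h_m]$ with the constant-rate target and $q_0=0$. By Proposition 1, $Y-\bar Y$ would solve (5.1) and equal $(0,b)$ at both ends. This is impossible. Finally, (N3) moves the horizon $h_m$ to the prescribed $T$. ∎

### 6.4 Proof of Theorem 2

*Step 1: one or two assets.* Proposition 2 excludes resonance when $\kappa=1$. In the other cases, suppose that $M(i\omega)(x,y)=0$ with $(x,y)\ne0$. By (N2) and (N3) we may take $\phi_0=\phi$ and $\omega=1$. Then $D_0=\phi\Sigma+A_0$ and $D=\phi\Sigma+A$ have the same off-diagonal entries.

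Put $P=D_0^{-1}$ and $G=LP$. The two rows of the equation give
$$x=iPy,\qquad(D+G)y=iy,\qquad y\neq0 .$$
So the real matrix $N=D+G$ has the eigenvalues $\pm i$. This is impossible for $d=1$. It is impossible for $d=2$ because $\operatorname{tr}N>0$.

*Step 2: three assets.* The third eigenvalue is $\operatorname{tr}N$, so $(\operatorname{tr}N)^3=\operatorname{tr}N^3$. With $h=\operatorname{tr}D$, we expand
$$\begin{aligned}(\operatorname{tr}N)^3-\operatorname{tr}N^3={}&\big[h^3-\operatorname{tr}D^3\big]+\big[(\operatorname{tr}G)^3-\operatorname{tr}G^3\big]\\&+3\big[h(\operatorname{tr}G)^2-\operatorname{tr}(DG^2)\big]+3\big[h^2\operatorname{tr}G-\operatorname{tr}(D^2G)\big].\end{aligned}$$
The first two brackets are positive, because $D$ and $G$ have positive eigenvalues. We reach a contradiction by showing that the other two are nonnegative.

Let $f_j$ and $g_j$ be the diagonal entries of $D$ and $D_0$. Then $D=D_0+\operatorname{diag}(f_j-g_j)$, and the Cauchy–Schwarz inequality gives $g_jP_{jj}\ge1$.

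For the third bracket, note that $(G^2)_{jj}=\sum_k\ell_j\ell_kP_{jk}^2\ge\ell_j^2P_{jj}^2$. Therefore
$$\operatorname{tr}(DG^2)=\sum_j\ell_j^2P_{jj}+\sum_j(f_j-g_j)(G^2)_{jj}\le\sum_jf_j(G^2)_{jj}\le h\operatorname{tr}G^2\le h(\operatorname{tr}G)^2 .$$

For the fourth bracket, let $Z$ be the entrywise product of $h^2I-D^2$ and $P$. It is positive semidefinite by the Schur product theorem. The bracket equals $\ell^\top Z\mathbf 1$, where $\ell=(\ell_1,\ell_2,\ell_3)$ and $\mathbf 1=(1,1,1)$. Since $h^2I-D^2\succeq h(hI-D)$,
$$\mathbf 1^\top Z\mathbf 1\ge h\operatorname{tr}\big((hI-D)P\big)=h\sum_j\big[(h-f_j)P_{jj}+g_jP_{jj}-1\big]\ge h\sum_j(h-f_j)P_{jj}.$$
It follows that
$$\operatorname{tr}Z\le\sum_j(h^2-f_j^2)P_{jj}\le2\cdot\mathbf 1^\top Z\mathbf 1 .$$
Because $\kappa\le2$, we can write $\ell=m(\mathbf 1+z)$ with $m>0$ and $|z_j|\le\frac13$. Then
$$(z^\top Z\mathbf 1)^2\le|z|^2\,(\operatorname{tr}Z)\,(\mathbf 1^\top Z\mathbf 1)\le\tfrac23(\mathbf 1^\top Z\mathbf 1)^2 .$$
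Hence $\ell^\top Z\mathbf 1\ge0$, as required.

In all cases $\mathbf K$ has no imaginary eigenvalue. So $I-e^{\tau\mathbf K}$ is invertible, and variation of constants gives a unique periodic component. This proves part 1.

*Step 3: long horizons.* We use the following standard estimate.

**Lemma 2.** Let $E_-\oplus E_+$ be a regular splitting, and write $\Pi_\pm=\Pi|_{E_\pm}$. Suppose that $\alpha<\gamma$ and that, for $t\ge0$,
$$\|e^{t\mathbf K}|_{E_-}\|\le Ce^{\alpha t},\qquad\|e^{-t\mathbf K}|_{E_+}\|\le Ce^{-\gamma t}.$$
For large $T$ and any $z_0,z_T$, system (5.1) has exactly one solution with $Y_0=z_0$ and $Y_T=z_T$. It is $X_t=e^{t\mathbf K}X_-+e^{(t-T)\mathbf K}X_+$, where $X_\pm\in E_\pm$ and
$$|X_+|\le C\big(|z_T|+e^{\alpha T}|z_0|\big),\qquad|X_--\Pi_-^{-1}z_0|\le Ce^{-\gamma T}|X_+| .$$

*Proof.* Every solution has the stated form. The condition at time $0$ reads $X_-=\Pi_-^{-1}(z_0-\Pi e^{-T\mathbf K}X_+)$. The condition at time $T$ then becomes
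$$\big(\Pi_+-\Pi e^{T\mathbf K}\Pi_-^{-1}\Pi e^{-T\mathbf K}\big)X_+=z_T-\Pi e^{T\mathbf K}\Pi_-^{-1}z_0 .$$
The operator on the left is $\Pi_++O(e^{(\alpha-\gamma)T})$. It has a bounded inverse for large $T$. ∎

By part 1, the projections $P_\pm(\theta)$ onto the unstable and stable subspaces are real analytic on the connected set $\Theta$. By (6.1), these subspaces form a regular splitting when $\Sigma$ is diagonal. So both projections have rank $2d$ throughout $\Theta$, and the two analytic functions $\det(\Pi P_\pm P_\pm^\top\Pi^\top)$ are not identically zero.

Their zeros form a closed null set, outside which the splitting is regular. There Lemma 2 applies with $-\alpha=\gamma=\nu$ for a small $\nu>0$. It gives unique solvability for large $T$. The function $Y-\bar Y-Y^{\rm per}$ solves (5.1) with boundary values independent of $T$, so Lemma 2 also gives (4.1). ∎

### 6.5 Proof of Proposition 3

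Let $k_0=5$ in Example 1 and $k_0=9/2$ in Example 2. Surround the three roots of $p_{k_0}$ by small disjoint closed discs centered at them. Choose the discs to avoid $\{0,-1,-2\}$, with two of them missing the real axis and the third lying in the left half-plane.

Choose $[k_-,k_+]$ around $k_0$ so small that $p_k$ has one root inside each disc. By the velocities computed in Section 5.2, we may also arrange that the upper root has negative real part at $k_-$ and positive real part at $k_+$.

For small $\eta$, the factor $\det(I+sB)=\det(I+sA)(1+s\,n^\top GLn)$ has no zero on the discs. By Rouché's theorem, $\chi$ has exactly one root in each disc, counted with multiplicity. These roots converge to those of $p_k$, uniformly in $k$ and, in Example 2, in $\ell_2,\ell_3$. This gives the pair $s(k),\overline{s(k)}$. The root in the third disc equals its conjugate, so it is negative.

For $d=3$, the product of all four roots is $\chi(0)/\det B<0$, so the last root is positive. For $d=4$, the product of all five roots is $-\chi(0)/\det B>0$. The last two roots then have a negative product, so they are real and of opposite signs. ∎

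### 6.6 Proof of Theorem 3

First let $d\in\{3,4\}$. After relabeling the assets and applying (N2), Proposition 3 supplies a family indexed by $k\in[k_-,k_+]$. All perturbations below are uniform on this compact interval.

*Step 1: boundary conditions in the limiting market.* Consider (5.4) in the state $(q,q')$. Let $s_+$ be the positive root of $\chi$. Let $F_+$ be the spectral subspace of the eigenvalues $0$ and $s_+$. Let $F_-$ be that of the pair and the $d-2$ negative roots. Both have dimension $d$. We claim that the projection onto $q$ is an isomorphism on each.

The eigenvalue $0$ has multiplicity $d-1$ and eigenspace $b^\perp\times\{0\}$. The eigenvector for $s_+$ has $q$-part $y_+=(I+s_+B)^{-1}b$, and $b\cdot y_+=f(s_+)=s_+\ne0$. This proves the claim for $F_+$.

Now let $(0,w)\in F_-$, and let $\hat q$ be the Laplace transform of the solution starting there. It is a rational function satisfying
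$$(s^2B+sI-bb^\top)\,\hat q(s)=Bw .$$
Its poles are eigenvalues belonging to $F_-$, so it is finite at $0$ and at $s_+$. Setting $s=0$ shows that $Bw=ab$ for a scalar $a$. Next set $s=s_+$ and multiply by the left null vector $b^\top(I+s_+B)^{-1}$. This gives $0=af(s_+)=as_+$. Hence $w=0$, which proves the claim for $F_-$.

*Step 2: a positive definite covariance.* Use (5.3) with $\varepsilon$ small. By continuity, equation (5.2) inherits the subspaces $F_\pm$ and both isomorphisms. It also inherits the signs of the nonzero real roots, and the simple pair with its signs at $k_\pm$.

The remaining $d-1$ eigenvalues are close to zero. If $s$ is one of them, with unit eigenvector $y$, then
$$0<y^*\Sigma y=s\,(1+s\,y^*\tilde By).$$
For small $\varepsilon$ we have $|s|\,\|\tilde B\|<1$, so the last factor has positive real part. Hence $\operatorname{Re}s>0$. Fix such an $\varepsilon$. The whole spectrum on $F_+$ now lies in the open right half-plane.

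*Step 3: a positive temporary impact.* Let $A_0=\delta^2I$. By Lemma 1, $F_\pm$ perturb to invariant subspaces $F_\pm^\delta$ of $V^0$. Put $E_\pm=V^\pm\oplus F_\pm^\delta$.

In the limit $\delta\to0$, the space $V^\pm$ has $q=0$ and is parametrized by $Q$, while $F_\pm$ is parametrized by $q$. So $\Pi$ is block triangular and invertible on the limits of $E_\pm$. Moreover, as $z$ ranges over $\mathbb R^d$, the $F_-$ part of $\Pi_-^{-1}(0,z)$ ranges over all of $F_-$.

These properties persist for small $\delta$. Fixing $\delta$, we obtain a continuous family of games with the following properties.

- **(a)** $E_-\oplus E_+$ is a regular splitting.
- **(b)** The spectrum on $E_+$ has real parts greater than some $\gamma>0$ independent of $k$.
- **(c)** The spectrum on $E_-$ consists of a simple non-real pair $s(k),\overline{s(k)}$ and of eigenvalues with negative real part. Also $\operatorname{Re}s(k_-)<0<\operatorname{Re}s(k_+)$.
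- **(d)** For some $z$, the vector $\Pi_-^{-1}(0,z)$ has a nonzero component along the pair.

For $d>4$, add the remaining assets with fixed temporary impacts, unit variances and no correlation with any other asset. Each is a separate one-asset system, to which (6.1) applies. So (a)–(d) still hold after decreasing $\gamma$.

*Step 4: the equilibrium.* By (c), the ratio $\operatorname{Re}s(k)/\operatorname{Im}s(k)$ takes every value near zero. For $|\alpha|$ small, choose $k$ so that this ratio equals $\alpha/\omega$. Then $\operatorname{Re}s(k)<\gamma$. After applying (N3), which also rescales $\gamma$, the pair is $\alpha\pm i\omega$ and $\alpha<\gamma$. For $\alpha=0$ the game is resonant.

Put $s=\alpha+i\omega$, and let $(x,y)$ be a nonzero null vector of $M(s)$. Then
$$(\phi_0\Sigma-s^2A_0)x=\tfrac s2\Lambda y,\qquad(\phi\Sigma-s^2A)y=\tfrac s2(\Lambda_0x+\Lambda y).$$
Both matrices on the left are invertible, because $s^2\notin[0,\infty)$. Hence $x$, $y$ and $\Lambda_0x+\Lambda y$ are all nonzero.

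Now let $\alpha\ge0$. By Proposition 1, $Y$ is an equilibrium exactly when $Y-\bar Y$ solves (5.1) with $z_0=z_T=(0,-\bar q)$. By (a)–(c), Lemma 2 applies. For large $T$ it gives a unique solution, with
$$\big|X_t-e^{t\mathbf K}\Pi_-^{-1}z_0\big|\le C|r|\,e^{\alpha t}e^{-(\gamma-\alpha)(T-t)} .$$
Write the component of $\Pi_-^{-1}z_0$ along the pair as $\operatorname{Re}[c(r)(x,y,sx,sy)]$. The map $c$ is real-linear. It is nonzero by (d), because $r\mapsto\bar q$ is invertible. The rest of $e^{t\mathbf K}\Pi_-^{-1}z_0$ decays exponentially. This proves (4.2).

When $\alpha>0$, we used only strict inequalities between real parts of eigenvalues, simplicity of the non-real pair, and (a) and (d). All of these are open conditions on $(\Lambda_0,\Lambda,\theta)$. This proves the last assertion. ∎

### 6.7 Proof of Theorem 4

*Part 1.* Let $L=\ell I$, so that $\sigma=2(\ell x+y)$, and put $z=D^{-1}\sigma$. The two rows of (4.3) read
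$$2\ell x=\sigma^0+2i\omega\ell D_0^{-1}y,\qquad 2y=i\omega z .$$
Therefore $\sigma^0=\sigma-i\omega z+\ell\omega^2D_0^{-1}z$, and
$$\operatorname{Re}(z^*\sigma^0)=\|\sigma\|^2+\ell\omega^2z^*D_0^{-1}z\ge\|\sigma\|^2 .$$
By the Cauchy–Schwarz inequality, the left side is at most $\|\sigma\|\,\|\sigma^0\|$.

*Part 2.* In Step 4 of Section 6.6, take $\alpha_m<0$ with $\alpha_m\to0$. The resulting costs $\theta_m$ are not resonant, and their stable and unstable subspaces form a regular splitting. So (4.1) holds by Lemma 2. Along a subsequence the tuning parameters converge. Then $\theta_m\to\theta_*\in\Theta$, and $M(i\omega)$ is singular at $\theta_*$.

Let $(w_1,w_2)$ be a nonzero left null vector at $\theta_*$. If $w_1=0$, the first block column gives $\Lambda_0w_2=0$, which is impossible. So there is a coordinate vector $u$ with $w_1^*\Sigma u\ne0$. For this $u$, equation (4.3) has no solution at $\theta_*$. The first Fourier coefficient of a periodic component would provide one, so there is no periodic component.

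The solutions $(x_m,y_m)$ of (4.3) at $\theta_m$ tend to infinity. Otherwise a subsequence would converge to a solution at $\theta_*$. The relations
$$y=\tfrac{i\omega}2D^{-1}\sigma,\qquad x=\Lambda_0^{-1}(\sigma-\Lambda y)$$
give $|(x_m,y_m)|\le C\|\sigma\|$, with $C$ independent of $m$. Hence $\|\sigma\|\to\infty$. Finally, $\|\sigma^0\|$ is continuous in $\theta$, so it stays bounded. ∎

## 7 Conclusion

With four or more assets, the existence, decomposition and damping conclusions of CWXZ extend to all costs exactly when the major and minor permanent impacts are proportional. Any departure from proportionality admits markets whose unique equilibrium turns a constant-rate order into a persistent cycle. Within this class of models, periodic trading is therefore not in itself evidence of a periodic schedule. Three is the smallest number of assets for which resonance can occur.

Two questions remain open. For three assets, we only locate the infimum of the values of $\kappa$ that allow resonance between $2$ and the unoptimized constant $\kappa_*$. For two assets with $\kappa>1$, we prove existence under (3.2), and on long horizons for almost all costs, but not for every cost and horizon.
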